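\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\C{\mathcal{C}}
\def\Ot{\widetilde O}
\def\SGD{\mathrm{SGD}}

\begin{document}
\title{\bf Tally: Semi-Supervised Learning down to the Critical Noise Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many semi-supervised learning (SSL) methods train on the pseudo labeled examples whose loss is below a threshold. For Dash, Xu et al.\ stated that $O(1/\epsilon)$ such examples reduce a non-convex Polyak--{\L}ojasiewicz risk to $\epsilon$, if wrong pseudo labels obey a Tsybakov-type condition with exponent $\theta\ge1$. We improve both the exponent and the rate. Our algorithm, Tally, works for every $\theta>1/2$. In dimension $d$ it needs $O(d/\sqrt\epsilon)$ unlabeled examples, and a number of labels independent of $\epsilon$ and $d$. The power of $\epsilon$ is optimal. So is the range of $\theta$: below $1/2$, every method needs $\Omega(1/\sqrt\epsilon)$ labels. We also show that the optimal dimension-free rate is $\widetilde\Theta(\epsilon^{-3/2})$, so no method attains the dimension-free rate stated for Dash. Under a stronger noise condition, which the proof for Dash uses implicitly, the optimal dimension-free rate is $\widetilde\Theta(\epsilon^{-\max\{1,(1+\theta)/(2\theta)\}})$. Tally takes exponential time in general, and we prove that exponentially many loss and gradient evaluations are necessary.
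\end{abstract}

\section{Introduction}
Reliable labels are often the most expensive part of a learning problem. Semi-supervised learning (SSL) tries to manage with few of them by also using unlabeled data. A common approach gives each unlabeled example a pseudo label and trains on the examples that pass a threshold test \citep{lee,fixmatch}. The test is needed because some pseudo labels are wrong.

Xu et al.~\citep{dash} gave an optimization model for this approach. Pseudo labeled data come from a mixture of the target distribution $\P$ and another distribution $\Q$. The target risk $F$ is smooth, has minimum zero and satisfies the Polyak--{\L}ojasiewicz (PL) condition. At a model $w$, an example from $\Q$ has loss at most $F(w)$ with probability $O(F(w)^\theta)$. For $\theta\ge1$, their main theorem states that the Dash algorithm reaches risk $\epsilon$ with a short labeled warm-up and $O(1/\epsilon)$ unlabeled examples. No lower bound accompanies either the exponent or the rate. We therefore ask:
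\begin{center}
{\bf For which $\theta$ can unlabeled data replace labels, and how much of it is needed?}
\end{center}

We show that the critical exponent is $1/2$. Our algorithm, Tally, repeatedly moves to a nearby model that has small loss on as many unlabeled examples as possible. For every $\theta>1/2$ it needs a constant number of labels, even if most pseudo labels are wrong. For $\theta<1/2$ and fixed dimension, unlimited unlabeled data do not change the order of the label complexity. Table~\ref{tab} lists the rates.

The lower bounds also correct the guarantee in \citep{dash}, whose constants do not involve the dimension. Under the noise condition stated there, no algorithm has such a guarantee. It becomes attainable, up to logarithms, under a stronger margin condition with $\theta\ge 1$. Section~\ref{sec:conv} explains the difference.

\begin{table}[t]
\centering
\caption{Unlabeled examples needed for risk $\epsilon$ with $O(1)$ labels and constant confidence. Every row after the first is a minimax statement proved here.}\label{tab}
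\begin{tabular}{llll}
\toprule
Noise condition & Exponent & Dimension & Unlabeled examples\\
\midrule
(\ref{noise}), as stated in \citep{dash} & $\theta\ge1$ & unrestricted & $O(1/\epsilon)$, unattainable by Theorem~\ref{thm:lower}\\
\midrule
(\ref{noise}) & $\theta>1/2$ & fixed & $\Theta(1/\sqrt\epsilon)$\\
(\ref{noise}) & $\theta>1/2$ & $d\le\epsilon^{-1/2}$ & $\widetilde\Theta(d/\sqrt\epsilon)$\\
(\ref{noise}) & $\theta>1/2$ & unrestricted & $\widetilde\Theta(\epsilon^{-3/2})$\\
margin (\ref{margin}) & $\theta>1/2$ & unrestricted & $\widetilde\Theta(\epsilon^{-\max\{1,(1+\theta)/(2\theta)\}})$\\
either & $\theta<1/2$ & every $d\ge1$ & no number suffices\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
FixMatch \citep{fixmatch} uses a fixed threshold, while Dash \citep{dash}, FlexMatch \citep{flex}, FreeMatch \citep{free} and MTSSL \citep{mtssl} change it during training. The last two papers analyze the threshold in a two-component Gaussian model, where lower bounds for SSL are also known \citep{tifrea}. The closest work to ours is \citep{dash}, from which we take the data model, the warm-up and the geometrically decreasing threshold. We know of no later improvement of its convergence theorem and no lower bound for its model.

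Small-loss selection is also studied in robust optimization \citep{shen,shah}. Haddock, Ma and Rebrova \citep{haddock} prove linear convergence of stochastic gradient descent (SGD) with a quantile filter. Their main theorem requires smooth losses, convex clean losses, strong convexity on all large enough clean subsets, and a minority of outliers. We require none of these. If the individual losses are smooth, Tally needs only polylogarithmically many examples, as SGD does on clean data under interpolation \citep{ma}. Learning from a few trusted and many untrusted examples is the semi-verified model of \citep{csv}.

Several of our tools are known. Choosing the model that fits the most examples is the consensus principle of \citep{ransac}. Running a learner on many guessed subsets and validating the outputs follows \citep{hopkins}; see \citep{bpss} for an online counterpart. The lower bounds use codes and $\chi^2$ comparisons \citep{tsy}, and a minimum hidden in a small ball \citep{ny}. The new ingredients are a refinement procedure that keeps the number of guesses small, and instances showing that the resulting rates are optimal.

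\section{Preliminary and Background}
\subsection{Problem Setting}
Let $f(w;\xi)\in[0,1]$ be the loss of a model $w\in\R^d$ on an example $\xi$. Starting from $w_0$, we want to minimize
\[
F(w)=\E_{\xi\sim\P}[f(w;\xi)].
\]
The learner draws $N_l$ \emph{labeled} examples from $\P$ and $N_u$ \emph{unlabeled} examples from $q\P+(1-q)\Q$, all independently. As in the analysis of \citep{dash}, an unlabeled example includes its pseudo label and the mixture does not change during training. We call an example \emph{clean} if it comes from $\P$ and \emph{dirty} otherwise. The learner does not see which unlabeled examples are clean. It knows a lower bound $q_0>0$ on $q$, and the parameters $G,L,\mu,a,b,\theta$ defined in Section~\ref{sec:conv}.

A \emph{constant} may depend on these parameters and on $q_0$, but never on $d$, the accuracy $\epsilon$ or the failure probability $\delta$. The notation $O(\cdot)$ hides constants, and $\Ot(\cdot)$ also hides powers of $\log(1/(\epsilon\delta))$.

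\subsection{Dash: An SSL Algorithm with Dynamic Thresholding}
Say that $w$ \emph{retains} $\xi$ at threshold $\tau$ if $f(w;\xi)\le\tau$. After a warm-up on labeled data, each step of Dash averages the gradients of the unlabeled examples retained by the current model. The threshold shrinks geometrically, in proportion to the intended risk, and the batch size grows at the same rate. The difficulty is that such a threshold can reject the very clean examples that carry the gradient of $F$.

\section{Tally: An SSL Algorithm with Small-Loss Counting}
Tally uses the threshold to compare models. A minimizer of $F$ retains every clean example. A model with risk of order $\Delta$ lies within $O(\sqrt\Delta)$ of a minimizer, so its clean losses are $O(\sqrt\Delta)$. At a threshold somewhat below its risk, it must therefore reject a fraction $\Omega(\sqrt\Delta)$ of the clean examples. It retains only a fraction $O(\Delta^\theta)$ of the dirty ones. For $\theta>1/2$, it thus retains fewer examples in total than the minimizer.

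Let $\kappa=L/\mu$. For $0<\nu\le\Delta$, let $\SGD(w,\Delta,\nu,\delta)$ be mini-batch SGD started at $w$, with step size $1/L$ and
\[
K=\lceil\kappa\log(2\Delta/\nu)\rceil\text{ steps},\qquad
m=\lceil 32G^2\log(2K/\delta)/(\mu\nu)\rceil\text{ new examples per step}.
\]
A \emph{phase} of Tally receives $(w,\Delta,\delta)$ with $F(w)\le\Delta$ and aims for risk $\Delta/2$. It uses
\begin{equation}\label{params}
R=7\sqrt{\kappa\Delta/\mu},\quad \Lambda=51\kappa^2,\quad H=G\sqrt{2\Lambda\Delta/\mu},\quad p=\Delta/H,\quad \zeta=q_0p/8.
\end{equation}
Let $B$ be the closed ball of radius $R$ around $w$, and let $J$ be the least positive integer with $2^{1-J}\le\zeta/3$.

In low dimension we compare all points of a net of $B$. In high dimension a net is too large, so we generate candidates by guessing which examples are clean and running SGD on them. The set retained by the current candidate serves as a first guess, and we enumerate only corrections to it. As the candidates improve, SGD needs more examples, but a smaller fraction of them needs correcting. The number of corrections stays $\Ot(1/\tau)$.

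\paragraph{The procedure Refine$(\tau)$.} Put $\ell=\log(4J/\delta)$, and for $1\le j\le J$ put
\[
h_j=2^{1-j},\qquad \eta_j=\frac{h_j}{6(j+2)},\qquad \nu_j=\tau\eta_j.
\]
If $\nu_j<\Delta$, let $N_j$ be the number of examples used by $\SGD(w,\Delta,\nu_j,e^{-\ell})$. Otherwise let $N_j=0$. Set
\[
n_j=\lceil 2(N_j+\ell)/q_0\rceil,\qquad k_j=\lceil6(j+2)h_jn_j+2\ell\rceil,\qquad V=\prod_{j<J}\big(2+(n_j+1)^{k_j}\big).
\]
Draw unlabeled batches of sizes $n_1,\dots,n_{J-1}$ and an unlabeled validation sample of size $n=\lceil2\log(16V/\delta)/\eta_J\rceil$. All retained sets below are taken at threshold $\tau$.

For $u\in B$, the list $\mathcal L_j(u)$ contains $u$ and $w$. If $\nu_j<\Delta$, it has further members. Take each subset of batch $j$ that has at least $N_j$ elements and differs in at most $k_j$ places from the subset retained by $u$. Run $\SGD(w,\Delta,\nu_j,e^{-\ell})$ on its first $N_j$ elements, and add the output to the list if it lies in $B$.

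Let $I(v)$ be the set of validation indices retained by $v$. Start with $u_1=w$. For $j=1,\dots,J-1$, let $u_{j+1}$ maximize
\begin{equation}\label{score}
S_j(v)=\frac{|I(v)\setminus I(u_j)|-(j+1)\,|I(u_j)\setminus I(v)|}{n}
\end{equation}
over $v\in\mathcal L_j(u_j)$. Return $u_J$. The growing penalty $j+1$ keeps the analysis valid when an intermediate candidate retains many dirty examples.

\begin{algorithm}[t]
\caption{Tally}\label{alg}
\begin{algorithmic}
\STATE Input: $w_0$, $\epsilon$, $\delta$, a small constant $\Delta_1$, and one of Options I--III.
\STATE Warm-up: $w_1=\SGD(w_0,1,\Delta_1,\delta/2)$ on labeled examples. Let $T=\max\{0,\lceil\log_2(\Delta_1/\epsilon)\rceil\}$.
\FOR{$t=1,\dots,T$}
\STATE Run a phase with $w=w_t$, $\Delta=\Delta_t:=2^{1-t}\Delta_1$ and $\delta_t=2^{t-T-2}\delta$, on new unlabeled examples.
\STATE {\bf Option I.} Set $\tau=\Delta/16$ and draw $\lceil(24+\frac{4}{\theta-1/2})(d+\log\frac4{\delta_t})/\zeta\rceil$ examples. Let $w_{t+1}$ retain the most of them among the points of a smallest $(\tau/G)$-net of $B$.
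\STATE {\bf Option II.} Let $w_{t+1}=\mathrm{Refine}(\Delta/16)$.
\STATE {\bf Option III.} If $\theta\le1$, set $\tau=(\zeta/(bJ))^{1/\theta}$ and $u=\mathrm{Refine}(\tau)$, run with $\delta_t/3$. If $\theta>1$, set $\tau=H$ and $u=w$. Let $w_{t+1}=\SGD(w,\Delta,\Delta/2,\delta_t/3)$ on new examples retained by $u$ at threshold $\tau$.
\ENDFOR
\STATE Output: $w_{T+1}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Result}\label{sec:conv}
Fix $G,b,\theta>0$, $L\ge\mu>0$ and $a\in(0,1]$.

\begin{ass}\label{a1}
Each $f(\cdot;\xi)$ is differentiable with $\|\nabla f(w;\xi)\|\le G$, and $\nabla F$ is $L$-Lipschitz.
\end{ass}
\begin{ass}\label{a2}
$2\mu F(w)\le\|\nabla F(w)\|^2$ whenever $F(w)\le\bar a:=\max\{a,F(w_0)\}$.
\end{ass}
\begin{ass}\label{a3}
Whenever $F(w)\le a$,
\begin{equation}\label{noise}
\Q\big(f(w;\xi)\le F(w)\big)\le bF(w)^\theta.
\end{equation}
\end{ass}

These are the hypotheses of \citep{dash}, where the right side of (\ref{noise}) is printed as $bA^\theta(w)$ and used as $bF(w)^\theta$. We have weakened them by allowing $\theta<1$ and by imposing PL only on a sublevel set. The second change is needed for the model to have content. Under a global PL inequality, $F$ grows exponentially along gradient ascent flow from any point of positive risk, so a bounded $F$ would vanish identically.

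We also consider the stronger \emph{margin condition}
\begin{equation}\label{margin}
\Q\big(f(w;\xi)\le\lambda\big)\le b\lambda^\theta\qquad\text{whenever }F(w)\le\lambda\le a.
\end{equation}
The proof in \citep{dash} derives a bound of this form from (\ref{noise}), by an inequality between probabilities that holds in the opposite direction. It also treats retained clean gradients as unbiased. We do not rely on that proof. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. In each case below there is a constant $\Delta_1>0$ such that, for all $\epsilon,\delta\in(0,1/2)$, with probability at least $1-\delta$ Algorithm~\ref{alg} achieves $F(w_{T+1})\le\epsilon$ using $N_l=O(\log(1/\delta))$ labeled examples and the stated number of unlabeled examples.
\begin{itemize}
\item[(a)] If $\theta>1/2$, Option I uses $N_u=O\big((d+\log(1/\delta))/\sqrt\epsilon\big)$.
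\item[(b)] If $\theta>1/2$, Option II uses $N_u=\Ot(\epsilon^{-3/2})$.
\item[(c)] If $\theta>1/2$ and (\ref{margin}) holds, Option III uses $N_u=\Ot(\epsilon^{-\max\{1,(1+\theta)/(2\theta)\}})$.
\item[(d)] If $\theta>0$ and each $\nabla f(\cdot;\xi)$ is $L_f$-Lipschitz for a constant $L_f\ge\mu$, Option II uses $N_u=\mathrm{polylog}(1/(\epsilon\delta))$, when each phase replaces $G$ by $L_f\sqrt{2\Lambda\Delta/\mu}$.
\end{itemize}
The number of loss and gradient evaluations is $\Ot(d\,\epsilon^{-d-1/2})$ in (a), $\exp(\Ot(1/\epsilon))$ in (b), and $\Ot(1/\epsilon)$ in (c) when $\theta>1$.
\end{thm}

\noindent{\bf Remark.} Parts (a) and (b) give $\Ot(\min\{d,1/\epsilon\}/\sqrt\epsilon)$ with no assumption beyond those of \citep{dash}. For any fixed problem, (a) reduces the sample size from order $1/\epsilon$ to order $1/\sqrt\epsilon$, and it extends the range $\theta\ge1$ to $\theta>1/2$. The dependence on $1/\delta$ is logarithmic, whereas it is polynomial in \citep{dash}.

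\section{Lower Bounds}
Let $\mathfrak F$ be the class of $d$-dimensional instances satisfying Assumptions~\ref{a1}--\ref{a3} with given $b,\theta$ and with $G=L=4$, $\mu=q=1/2$, $a=1/16$, $w_0=0$. Let $\mathfrak F^+\subseteq\mathfrak F$ consist of those satisfying (\ref{margin}). A possibly randomized learner \emph{succeeds} on a class if, on each of its instances, it returns a point of risk at most $\epsilon$ with probability at least $3/4$. Except in part (d) below, the learner sees the whole function $f(\cdot;\xi)$ for every example it draws.

\begin{thm}\label{thm:lower}
For all $b,\theta>0$ there is $c>0$ such that the following holds for all $\epsilon\in(0,c)$ and $d\ge1$.
\begin{itemize}
\item[(a)] If $\theta<1/2$, or if $\theta=1/2$ and $b\ge2$, success on $\mathfrak F^+$ requires $N_l\ge c/\sqrt\epsilon$, whatever $N_u$ is.
\end{itemize}
In the remaining parts, let $\theta>1/2$ and $N_l\le10^{-6}/\sqrt\epsilon$.
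\begin{itemize}
\item[(b)] Success on $\mathfrak F$ requires $N_u\ge c/\sqrt\epsilon$ and
\[
N_u\ge c\min\Big\{\frac{d}{\sqrt\epsilon\log(1/\epsilon)},\ \frac{\sqrt d}{\epsilon^{3/4}},\ \frac1{\epsilon^{3/2}}\Big\}.
\]
\item[(c)] If $d\ge\epsilon^{-3/2}$, success on $\mathfrak F^+$ requires $N_u\ge c\,\epsilon^{-\max\{1,(1+\theta)/(2\theta)\}}$.
\item[(d)] Let $d\ge300$, and suppose the learner accesses examples only by evaluating their losses and gradients. Success on $\mathfrak F$ requires $\exp(c\min\{d,1/\epsilon\})$ evaluations, whatever $N_u$ is. This holds even if the left side of (\ref{noise}) is promised to be zero.
\end{itemize}
\end{thm}

\noindent{\bf Remark.} Theorem~\ref{thm:main}(a), applied to labeled data with $q=1$, uses $O(d/\sqrt\epsilon)$ labels. So in fixed dimension the label complexity jumps from $O(1)$ to $\Theta(1/\sqrt\epsilon)$ as $\theta$ falls through $1/2$. Parts (b) and (d) each rule out the dimension-free guarantee stated for Dash under Assumptions~\ref{a1}--\ref{a3}, for every $\theta\ge1$. Part (d) also shows that the logarithm of Tally's evaluation count is optimal up to logarithmic factors.

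The proof is in Appendix~\ref{app:lower}. The exponent $3/2$ arises as follows. Two groups of examples, each of mass about $\sqrt\epsilon$, pull the model in opposite directions. The clean group differs from the dirty one only in that its losses vanish at a common point. Missing that point costs each clean member a loss of about $\epsilon$, and so costs only $\epsilon^{3/2}$ in risk. The learner has to resolve this finer scale to decide which group to trust.

\section{Conclusion}
In the model of \citep{dash}, a constant number of labels suffices above the exponent $1/2$ and does not suffice below it. Tally attains the optimal unlabeled sample complexity in fixed dimension, and the optimal dimension-free complexity up to logarithms. Two questions remain open. For $\epsilon^{-1/2}<d<\epsilon^{-3/2}$, our bounds under (\ref{noise}) differ by a factor of up to $\Ot(\epsilon^{-1/4})$. Under (\ref{margin}) with $1/2<\theta\le1$, we do not know whether polynomial time is possible.

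\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
We first analyze SGD, then show that one phase halves the risk bound, and finally add up the phases. We use the following Chernoff bounds for a binomial variable $X$ with mean $M$. First, $\Pr(X\le M/2)\le e^{-M/8}$, and $\Pr(X\ge k)\le(eM/k)^k$ for $k>0$. Second, for $\ell>0$, each of the inequalities
\begin{equation}\label{chern}
X\le2M+2\ell,\qquad M\le2X+2\ell
\end{equation}
fails with probability at most $e^{-\ell}$.

\subsection{Properties of the Risk and of SGD}
The distance bound in the next lemma is the usual quadratic growth property \citep{kns}.

\begin{lemma}\label{lem:geom}
If $F(w)\le a$, there is $w_*$ with $F(w_*)=0$ and $\|w-w_*\|\le\sqrt{2F(w)/\mu}$. Consequently $f(w;\xi)\le G\sqrt{2F(w)/\mu}$ for $\P$-almost every $\xi$. Moreover, for all $v,w$,
\[
\|\nabla F(w)\|^2\le2LF(w),\qquad F(v)\le2F(w)+L\|v-w\|^2.
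\]
\end{lemma}
\begin{proof}
The flow $\dot x=-\nabla F(x)$ from $w$ stays in $\{F\le a\}$. Along it, $\frac{d}{dt}F\le-2\mu F$, and $\frac d{dt}\sqrt F\le-\sqrt{\mu/2}\,\|\dot x\|$ while $F>0$. So the flow has length at most $\sqrt{2F(w)/\mu}$ and converges to a zero $w_*$ of $F$. Since $f\ge0$, we have $f(w_*;\xi)=0$ almost surely, and the Lipschitz bound gives the second claim. Smoothness and $F(w-\nabla F(w)/L)\ge0$ give the gradient bound. Finally,
\[
F(v)\le F(w)+\sqrt{2LF(w)}\,\|v-w\|+\tfrac L2\|v-w\|^2\le2F(w)+L\|v-w\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sgd}
Let $F(w)\le\min\{\Delta,\bar a\}$ and $0<\nu\le\min\{\Delta,a\}$. Run $\SGD(w,\Delta,\nu,\delta)$ on independent draws from a distribution within total variation distance $\sqrt{\mu\nu}/(4G)$ of $\P$. With probability at least $1-\delta$, its output $v$ satisfies $F(v)\le\nu$ and $\|v-w\|\le7\sqrt{\kappa\Delta/\mu}$.
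\end{lemma}
\begin{proof}
Let $v_k$ be the iterates and $g_k$ the batch gradients. By dominated convergence, $\nabla F=\E_\P\nabla f$, so the bias of $g_k$ is at most $\sqrt{\mu\nu}/2$. The average of $m$ independent centered vectors of norm at most $2G$ has norm above $s$ with probability at most $2e^{-ms^2/(8G^2)}$ \citep[Theorem 3.5]{pinelis}. Hence, with probability at least $1-\delta$, we have $\|g_k-\nabla F(v_k)\|^2\le\mu\nu$ for all $k<K$. On this event, if $F(v_k)\le\bar a$, then
\[
F(v_{k+1})\le F(v_k)-\frac{\|\nabla F(v_k)\|^2}{2L}+\frac{\|g_k-\nabla F(v_k)\|^2}{2L}\le\Big(1-\frac1\kappa\Big)F(v_k)+\frac{\nu}{2\kappa}.
\]
By induction, $F(v_k)\le\min\{\Delta,\bar a\}$ and $F(v_k)\le(1-1/\kappa)^k\Delta+\nu/2$. In particular $F(v_K)\le\nu$.

By Lemma~\ref{lem:geom}, step $k$ has length at most $\sqrt{2\Delta/L}\,(1-1/\kappa)^{k/2}+2\sqrt{\nu/L}$. Also $K\le\kappa(1+\log(2\Delta/\nu))\le2\kappa\sqrt{\Delta/\nu}$. The total length is therefore at most $(2\sqrt2+4)\kappa\sqrt{\Delta/L}\le7\sqrt{\kappa\Delta/\mu}$.
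\end{proof}

\subsection{Analysis of One Phase}
Fix $(w,\Delta,\delta)$ with $F(w)\le\Delta$. ``For small $\Delta$'' means for all $\Delta$ below a constant, and $\Delta_1$ is chosen below all such constants. In particular, we take $\Lambda\Delta\le a$ and $\Delta\le1/e$.

By Lemma~\ref{lem:geom}, the ball $B$ contains a zero of $F$. Also, each $v\in B$ has $F(v)\le\Lambda\Delta$, and so $f(v;\xi)\le H$ for $\P$-almost every $\xi$. Note that $R,H,p,\zeta$ are constant multiples of $\sqrt\Delta$, that $GR\le0.7H$, and that $J=O(\log(1/\Delta))$.

For a threshold $\tau$, define the rejected clean mass and the retained dirty mass:
\[
x(v)=q\,\P(f(v;\xi)>\tau),\qquad y(v)=(1-q)\,\Q(f(v;\xi)\le\tau).
\]
Call $v\in B$ \emph{bad} if $F(v)>\Delta/2$. When $\tau=\Delta/16$, the inequality $F(v)\le\tau+H\,\P(f(v;\xi)>\tau)$ and (\ref{noise}) give
\begin{equation}\label{bad}
x(v)\ge\tfrac7{16}q_0p>3\zeta,\qquad y(v)\le b(\Lambda\Delta)^\theta\qquad\text{for every bad }v.
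\end{equation}

\begin{lemma}\label{lem:net}
For $\theta>1/2$ and small $\Delta$, Option I returns a bad point with probability at most $\delta$.
\end{lemma}
\begin{proof}
Let $n$ be the sample size and put $k=n\zeta/2$. The ball $B$ contains an $s$-net of size at most $(1+2R/s)^d$. So for small $\Delta$ the net of Option I has at most $\Delta^{-d}$ points. One of them lies within $\tau/G$ of a zero of $F$, and almost surely retains every clean example. It suffices to show that every bad net point retains fewer than $k$ dirty examples and rejects at least $k$ clean ones.

\emph{Dirty examples.} By (\ref{bad}), a given bad point retains at least $k$ dirty examples with probability at most
\[
\big(2eb(\Lambda\Delta)^\theta/\zeta\big)^k\le\Delta^{k(\theta-1/2)/2}\le\Delta^{d+\log(4/\delta)}
\]
for small $\Delta$. The union bound over the net is at most $\delta/4$.

\emph{Clean examples.} For $j\ge1$, let $\lambda_j=2^{-j}H$. Fix a $\lambda_j/(4G)$-net $\mathcal N_j$ of $B$ with $|\mathcal N_j|\le(1+6\cdot2^j)^d\le e^{3jd}$. Consider the sets $E_{j,v'}=\{\xi:f(v';\xi)>3\lambda_j/4\}$, with $v'\in\mathcal N_j$, that have $\P$-measure at least $jp/8$. The number of clean examples in such a set has mean at least $jn\zeta$. So all these sets contain at least $k$ clean examples, except with probability
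\[
\sum_{j\ge1}e^{3jd-jn\zeta/8}\le\sum_{j\ge1}(\delta/4)^j\le\delta/3.
\]
Now let $v$ be bad. Integrating the tail of its loss gives
\[
\Delta/2<F(v)\le4\tau+\sum_{j\ge1:\ \lambda_j\ge2\tau}\lambda_j\,\P(f(v;\xi)>\lambda_j).
\]
Since $4\tau=\Delta/4=\sum_{j\ge1}\lambda_j\,jp/8$, some $j$ has $\lambda_j\ge2\tau$ and $\P(f(v;\xi)>\lambda_j)\ge jp/8$. For the point $v'\in\mathcal N_j$ nearest to $v$,
\[
\{f(v;\xi)>\lambda_j\}\subseteq E_{j,v'}\subseteq\{f(v;\xi)>\lambda_j/2\}\subseteq\{f(v;\xi)>\tau\}.
\]
Hence $v$ rejects at least $k$ clean examples.
\end{proof}

The next lemma makes no assumption on $\Q$.

\begin{lemma}\label{lem:refine}
Let $\Delta/16\le\tau\le1$. With probability at least $1-\delta$, Refine$(\tau)$ returns $u\in B$ with
\[
x(u)\le4J\,y(u)+\zeta.
\]
It uses $\Ot((1+G^2/\tau)/\zeta)$ examples and $\exp(\Ot(1+G^2/\tau))$ evaluations, where the hidden logarithms are in $1/(\Delta\delta)$.
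\end{lemma}
\begin{proof}
\emph{Cost.} We have $n_j=\Ot(1+G^2/(\tau h_j))$. Hence $k_j$ and $\log V$ are $\Ot(1+G^2/\tau)$. Since $h_J=\Omega(\zeta)$ and $|\mathcal L_j(u)|\le2+(n_j+1)^{k_j}$, both cost bounds follow.

\emph{Good events.} Define $\mathcal V_1=\{w\}$ and $\mathcal V_{j+1}=\bigcup_{u\in\mathcal V_j}\mathcal L_j(u)$. These sets increase, have size at most $V$, and do not depend on the validation sample. Let $\hat x(v)$ be the fraction of validation examples that are clean and rejected by $v$. Let $\hat y(v)$ be the fraction that are dirty and retained by $v$. By (\ref{chern}), with probability at least $1-\delta/4$, all points of $\mathcal V_J$ satisfy
\begin{equation}\label{unif}
\hat x\le2x+\eta_J,\quad x\le2\hat x+\eta_J,\quad \hat y\le2y+\eta_J,\quad y\le2\hat y+\eta_J.
\end{equation}
Batch $j$ is independent of $u_j$. For each $j<J$ with $\nu_j<\Delta$, each of the following statements fails with probability at most $e^{-\ell}=\delta/(4J)$.
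\begin{itemize}
\item[(i)] Batch $j$ has at least $N_j$ clean examples.
\item[(ii)] If it does, SGD on the first $N_j$ of them returns a point of $B$ with risk at most $\nu_j$.
\item[(iii)] If $x(u_j)+y(u_j)\le3(j+2)h_j$, the clean subset of batch $j$ and the subset retained by $u_j$ differ in at most $k_j$ places.
\end{itemize}
Here (i) and (iii) follow from (\ref{chern}). Statement (ii) is Lemma~\ref{lem:sgd}, applied conditionally on which examples are clean. Assume (\ref{unif}) and all these statements. This has probability at least $1-\delta$.

\emph{Invariant.} We prove by induction that
\begin{equation}\label{inv}
\hat x(u_j)-j\,\hat y(u_j)\le h_j.
\end{equation}
This holds for $j=1$ because $h_1=1$. Suppose it holds for some $j<J$, and put $\Psi(v)=\hat x(v)-(j+1)\hat y(v)$. We must show $\Psi(u_{j+1})\le h_j/2$.

Adding an index to a retained set lowers $n\Psi$ by at least $1$. Removing an index raises it by at most $j+1$. Therefore, for every $v\in\mathcal L_j(u_j)$,
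\begin{equation}\label{pot}
\Psi(u_{j+1})\le\Psi(u_j)-S_j(u_{j+1})\le\Psi(u_j)-S_j(v).
\end{equation}
If $\hat y(u_j)\ge h_j$, then $\Psi(u_j)\le0$ by (\ref{inv}), and taking $v=u_j$ gives $\Psi(u_{j+1})\le0$.

Otherwise $\hat x(u_j)+\hat y(u_j)\le(j+2)h_j$. By (\ref{unif}), the hypothesis of (iii) holds. So $\mathcal L_j(u_j)$ contains a point $v$ with $F(v)\le\nu_j$: the output in (ii) if $\nu_j<\Delta$, and $w$ otherwise. Markov's inequality gives $x(v)\le\nu_j/\tau=\eta_j$, and then $\hat x(v)\le3\eta_j$. Counting clean and dirty indices separately,
\[
\frac{|I(v)\setminus I(u_j)|}n\ge\hat x(u_j)-\hat x(v),\qquad \frac{|I(u_j)\setminus I(v)|}n\le\hat y(u_j)+\hat x(v).
\]
Thus $S_j(v)\ge\Psi(u_j)-(j+2)\hat x(v)$. Now (\ref{pot}) gives $\Psi(u_{j+1})\le3(j+2)\eta_j=h_j/2$, which completes the induction.

Finally, (\ref{unif}) and (\ref{inv}) give
\[
x(u_J)\le2J\hat y(u_J)+2h_J+\eta_J\le4Jy(u_J)+2h_J+(2J+1)\eta_J\le4Jy(u_J)+3h_J,
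\]
and $3h_J\le\zeta$.
\end{proof}

\subsection{Combining the Phases}
By Lemma~\ref{lem:sgd}, the warm-up uses $O(\log(1/\delta))$ labels and gives $F(w_1)\le\Delta_1$ with probability at least $1-\delta/2$. We have $\sum_t\delta_t\le\delta/2$ and $\Delta_{T+1}\le\epsilon$. It remains to show that, given $F(w_t)\le\Delta_t$, phase $t$ achieves risk $\Delta_t/2$ with probability at least $1-\delta_t$, and to add up the costs. For the latter we use $\Delta_t>2^{T-t}\epsilon$.

\paragraph{Part (a).} Lemma~\ref{lem:net} gives the risk bound. The total sample size is
\[
O\Big(\sum_{t=1}^T\frac{d+\log(1/\delta)+T-t}{2^{(T-t)/2}\sqrt\epsilon}\Big)=O\Big(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\Big).
\]
Each example is evaluated at no more than $\epsilon^{-d}$ points.

\paragraph{Part (b).} Since $\theta>1/2$, for small $\Delta$ we have
\begin{equation}\label{small}
4Jb(\Lambda\Delta)^\theta\le\zeta.
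\end{equation}
If the point $u$ of Lemma~\ref{lem:refine} were bad, (\ref{bad}) would give $3\zeta<x(u)\le2\zeta$. So $F(u)\le\Delta/2$. A phase costs $\Ot(\Delta^{-3/2})$ examples and $\exp(\Ot(1/\Delta))$ evaluations, and summing gives the claim.

\paragraph{Part (c).} Let $1/2<\theta\le1$. For small $\Delta$ we have $\Lambda\Delta\le\tau\le a$, so (\ref{margin}) gives $y(v)\le b\tau^\theta=\zeta/J$ throughout $B$. Lemma~\ref{lem:refine} then yields $x(u)+y(u)\le6\zeta$ from $\Ot(\Delta^{-(1+\theta)/(2\theta)})$ examples. If $\theta>1$, the same inequality holds at no cost, because $x(w)=0$ and $y(w)\le bH^\theta\le\zeta$ for small $\Delta$.

Write $x=x(u)$ and $y=y(u)$, and let $A$ be the set of examples retained by $u$. Both $\P$ and the mixture conditioned on $A$ dominate the measure $q\P(\cdot\cap A)/(q+y)$, whose mass is $(q-x)/(q+y)$. Their total variation distance is therefore at most
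\[
\frac{x+y}{q+y}\le\frac{6\zeta}{q_0}=\frac{3p}4\le\frac{\sqrt{\mu\Delta/2}}{4G},
\]
where we used $p\le\sqrt{\mu\Delta}/(10G)$. Lemma~\ref{lem:sgd} now gives risk at most $\Delta/2$. A new example is retained with probability at least $q-x\ge q_0/2$ for small $\Delta$. By (\ref{chern}), $\Ot(1/\Delta)$ draws supply enough examples for SGD, except with probability $\delta_t/3$. Summing over phases gives the sample and evaluation bounds.

\paragraph{Part (d).} Let $F(v)\le\Lambda\Delta$, and let $w_*$ be the zero that Lemma~\ref{lem:geom} provides for $v$. For $\P$-almost every $\xi$, the point $w_*$ minimizes $f(\cdot;\xi)$, so $\nabla f(w_*;\xi)=0$. With $G'=L_f\sqrt{2\Lambda\Delta/\mu}$, it follows that almost surely
\[
\|\nabla f(v;\xi)\|\le G',\qquad f(v;\xi)\le G'\sqrt{2\Lambda\Delta/\mu}.
\]
The analysis of a phase in (b) uses $G$ only through these two bounds on clean examples: the first in Lemma~\ref{lem:sgd}, at iterates of risk at most $\Delta$, and the second in (\ref{bad}). It therefore applies with $G'$ in place of $G$. Now $p$, $\zeta$, $J$ and $G'^2/\tau$ are constants. So (\ref{small}) holds for small $\Delta$ whenever $\theta>0$, and each phase uses $\Ot(1)$ examples. \qed

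\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Throughout, $\epsilon$ is sufficiently small in terms of $b$ and $\theta$. An instance with fewer than $d$ coordinates is extended to $\R^d$ by ignoring the other coordinates, which preserves all assumptions.

\subsection{Building Blocks}
For $s>0$, let $\phi_s$ be the even function with $\phi_s(0)=0$ and $\phi_s'(x)=\max\{0,\min\{x,4s-x\}\}$ for $x\ge0$. It equals $x^2/2$ on $[0,2s]$, is at least $x^2/4$ on $[0,4s]$, and equals $4s^2$ on $[4s,\infty)$. Also $\phi_s(x)\le\min\{x^2/2,4s^2\}$ and $|\phi_s'|\le2s$. The map $z\mapsto\phi_s(\|z\|)$ has a $1$-Lipschitz gradient, because $|\phi_s''|\le1$ almost everywhere and $0\le\phi_s'(x)/x\le1$.

For a box $\mathcal K=\prod_i[-s_i,s_i]$, put $\psi(w)=2\phi_{1/8}(\mathrm{dist}(w,\mathcal K))$. Then $0\le\psi\le1/8$ and $\|\nabla\psi\|\le1/2$. The gradient $\nabla\psi$ is $2$-Lipschitz, since the identity minus the projection onto $\mathcal K$ is nonexpansive.

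\begin{lemma}\label{lem:box}
Let $w^*$ be a vertex of $\mathcal K$. Let $\omega\ge0$ have a $\frac12$-Lipschitz gradient and satisfy $\omega(w^*)=0$. Then
\[
F(w)=\psi(w)+\sum_i\phi_{s_i}(w_i-w_i^*)+\omega(w)
\]
has a $4$-Lipschitz gradient, and $\frac14\|w-w^*\|^2\le F(w)\le\|\nabla F(w)\|^2$ whenever $F(w)\le1/16$.
\end{lemma}
\begin{proof}
The Lipschitz constant is at most $2+1+\frac12$. The set $\{F\le1/16\}$ lies in the convex set $U=\{\mathrm{dist}(w,\mathcal K)\le1/4\}$. On $U$, the function $F-\omega$ is the sum of the terms $(|w_i|-s_i)_+^2+\phi_{s_i}(w_i-w_i^*)$. Each has a Lipschitz derivative, and second derivative at least $1$ almost everywhere. So $F$ is $\frac12$-strongly convex on $U$, with minimum $F(w^*)=0$. Both inequalities follow.
\end{proof}

Given $D$ and $S>0$, put $s=S/\sqrt D$. By the Gilbert--Varshamov argument, there is a code $\C\subseteq\{\pm s\}^D$ with $|\C|\ge e^{D/8}$ and pairwise Hamming distances at least $D/4$. Indeed, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube, by Hoeffding's inequality. Distinct codewords are at Euclidean distance at least $S$. For $v\in\C$, define
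\[
\beta_v(z)=1-16\,\phi_{S/8}(\|z-v\|)/S^2\in[0,1].
\]
Then $\beta_v(v)=1$, and $\beta_v$ and its gradient vanish outside the open ball of radius $S/2$ around $v$. These balls are disjoint. Hence any combination of the $\beta_v$ with coefficients in $[0,1]$ takes values in $[0,1]$, and its gradient is bounded by $4/S$ and is $16/S^2$-Lipschitz.

\begin{lemma}\label{lem:code}
Let $D\ge300$ and let $z^*$ be uniform on $\C$. Let $I$ be a random set of coordinates, independent of $z^*$, with $\E|I|\le10^{-4}D$. Let $\C'$ be the set of codewords that agree with $z^*$ on $I$. Then $|\C'|\ge e^{D/10}$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
We have $|I|\le D/100$ with probability at least $0.99$. Such an $I$ splits $\C$ into at most $2^{D/100}$ classes. The classes of size below $e^{D/10}$ have total probability at most $2^{D/100}e^{D/10-D/8}<0.01$.
\end{proof}

\subsection{Instances with a Hidden Sign}
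Let $r=2\sqrt\epsilon$, $0<\tau\le r$, $S^2=32r\tau$ and $300\le D\le1/(128r\tau)$. Then $s\le r$ and $Ds\le1/2$. Write $w=(t,z)\in\R\times\R^D$, and take $\mathcal K=[-r,r]\times[-s,s]^D$. There are four types of examples:
\begin{center}
\begin{tabular}{ll}
\toprule
Type & Loss\\
\midrule
null & $\psi(w)$\\
junk & $1$\\
coordinate $(i,x)$, with $x=\pm s$ & $\psi(w)+\phi_s(z_i-x)/s$\\
side $(\sigma',Z)$, with $\sigma'=\pm1$ and $Z\subseteq\C$ & $\psi(w)+\phi_r(t-\sigma'r)/r+\tau\big(1-\sum_{v\in Z}\beta_v(z)\big)$\\
\bottomrule
\end{tabular}
\end{center}
All losses lie in $[0,1]$, and their gradients have norm at most $\frac12+2+4\tau/S\le4$.

Let $\pi=\min\{1/2,b(r^2/2)^\theta\}$. Let $Z$ denote a random set, drawn anew for each example, that contains each codeword independently with probability $\pi$. An instance is indexed by $\sigma\in\{\pm1\}$ and $z^*\in\C$.
\begin{itemize}
\item $\P$ gives each coordinate example $(i,z_i^*)$ with probability $s$, a side example $(\sigma,Z\cup\{z^*\})$ with probability $r$, and a null example otherwise.
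\item $\Q$ gives a side example $(-\sigma,Z)$ with probability $r$, and junk otherwise.
\end{itemize}
The risk has the form in Lemma~\ref{lem:box}, with
\[
w^*=(\sigma r,z^*),\qquad \omega=r\tau\Big(1-\beta_{z^*}-\pi\sum_{v\ne z^*}\beta_v\Big).
\]
Since $16r\tau/S^2=1/2$ and $F(0)=O(\epsilon)$, Assumptions~\ref{a1} and \ref{a2} hold. If $F(w)<r^2/2=2\epsilon$, then $|t-\sigma r|<r$. So an output of risk at most $\epsilon$ reveals $\sigma$.

\paragraph{Noise conditions.} For $F(w)\le\lambda\le a$ we claim that
\begin{equation}\label{three}
\Q(f(w;\xi)\le\lambda)\le
\begin{cases}
r&\text{always},\\
0&\text{if }\lambda<r^2/2,\\
r\pi&\text{if }\lambda<\psi(w)+\tau.
\end{cases}
\end{equation}
The first bound holds because junk has loss $1$. In the second case $|t+\sigma r|>r$, so every dirty side example has loss above $r/2>\lambda$. In the third case, loss at most $\lambda$ requires $Z$ to contain a codeword $v$ with $\beta_v(z)>0$, and at most one codeword has this property.

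By the last two bounds, the probability is at most $b\lambda^\theta$ whenever $\lambda<\psi(w)+\tau$. We use two choices of $\tau$.
\begin{itemize}
\item If $\tau=10r^2$, then $F-\psi\le4r^2+4S^2+r\tau<\tau$ everywhere. So the instance is in $\mathfrak F$.
\item If $1/2<\theta<1$ and $\tau=(r/b)^{1/\theta}$, then the first bound gives $r\le b\lambda^\theta$ for all $\lambda\ge\tau$. So the instance is in $\mathfrak F^+$.
\end{itemize}

\begin{lemma}\label{lem:sign}
Suppose $N_lr\le10^{-4}$, $(N_l+N_u)s\le10^{-4}$ and $N_ur\log(1/\pi)\le10^{-4}D$. If $(\sigma,z^*)$ is uniform, no learner identifies $\sigma$ with probability above $0.6$.
\end{lemma}
\begin{proof}
Call everything in the data except the sets in the side examples the \emph{skeleton}. Let $\C'$ be the set of codewords consistent with its coordinate examples, and let $k$ be its number of side examples. By Markov's inequality and Lemma~\ref{lem:code}, with probability at least $0.96$ there is no labeled side example, $|\C'|\ge e^{D/10}$, and $\pi^{-k}\le e^{D/100}$. Fix such a skeleton.

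In the mixture, side examples of each sign have probability $r/2$, whatever $\sigma$ is. So, given the skeleton, $(\sigma,z^*)$ is uniform on $\{\pm1\}\times\C'$. Consider the reference law under which all $k$ sets are independent copies of $Z$. Let $Z_1,\dots,Z_{k'}$ be the sets attached to the sign $\sigma$. Given $\sigma$, the likelihood ratio of the sets with respect to the reference law is
\[
X=\frac1{|\C'|}\sum_{v\in\C'}\pi^{-k'}\,\mathbf 1\{v\in Z_1\cap\dots\cap Z_{k'}\}.
\]
Under the reference law, the summands are independent, with mean $1$ and variance at most $\pi^{-k}$. Thus
\[
\E|X-1|\le\big(\pi^{-k}/|\C'|\big)^{1/2}\le e^{-0.045D}<0.01.
\]
The laws for $\sigma=1$ and $\sigma=-1$ are therefore within total variation distance $0.01$ of each other. The probability of a correct guess is at most $0.04+0.51$.
\end{proof}

Suppose $N_l\le10^{-6}/\sqrt\epsilon$. Since $s\le r$ and $\log(1/\pi)=O(\log(1/\epsilon))$, the lemma shows that success requires
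\begin{equation}\label{master}
N_u=\Omega\Big(\min\Big\{\frac{D}{\sqrt\epsilon\log(1/\epsilon)},\ \sqrt{\frac D{r\tau}}\Big\}\Big).
\end{equation}

\paragraph{Part (a).} Delete $z$, the coordinate examples, the sets $Z$ and the term containing $\tau$. This gives two one-dimensional instances, to which Lemma~\ref{lem:box} and the first two bounds of (\ref{three}) still apply. Under the hypothesis of (a) we have $r\le b(r^2/2)^\theta$, so both instances lie in $\mathfrak F^+$. They have the same unlabeled distribution, and only a labeled side example can distinguish them. The learner therefore identifies a uniform $\sigma$ with probability at most $1/2+N_lr$. Success forces $N_l\ge1/(4r)$.

\paragraph{Part (b).} In the same one-dimensional instances, let $\Q$ give only junk. The learner identifies $\sigma$ with probability at most $1/2+(N_l+N_u)r$, so $N_u=\Omega(1/\sqrt\epsilon)$. This also proves the second bound when $d\le300$. For $d>300$, apply (\ref{master}) with $\tau=10r^2$ and $D=\min\{d-1,\lfloor1/(128r\tau)\rfloor\}$, noting that $r\tau=80\epsilon^{3/2}$.

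\paragraph{Part (c) for $\theta<1$.} Take $\tau=(r/b)^{1/\theta}$ and $D=\lfloor1/(128r\tau)\rfloor$. Then $D=\Theta(\epsilon^{-(1+\theta)/(2\theta)})$, which is at most $d-1$ because $\theta>1/2$. Now (\ref{master}) gives $N_u=\Omega(D)$.

\subsection{Instances with a Hidden Codeword}
Now let $S=8\sqrt\epsilon$, $D=\min\{d,\lfloor(256S)^{-2}\rfloor\}\ge300$, $w=z$ and $\mathcal K=[-s,s]^D$. Then $Ds\le1/256$. For a parameter $\gamma\in\{0,8S^2\}$ and a hidden $z^*\in\C$, give the coordinate example $(i,x)$ the loss
\[
\psi(z)+\phi_s(z_i-x)/s+g(z),\qquad g=\gamma(1-\beta_{z^*}).
\]
This loss lies in $[0,1]$, and its gradient has norm at most $\frac12+2+32S\le4$. Let $\P$ give each $(i,z_i^*)$ with probability $s$, and a null example otherwise. Lemma~\ref{lem:box} applies with $\omega=Ds\cdot g$, since $16Ds\gamma/S^2\le1/2$. Also $F(0)=O(\epsilon)$, so Assumptions~\ref{a1} and \ref{a2} hold.

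A point of risk at most $\epsilon$ lies within $2\sqrt\epsilon<S/2$ of $z^*$. Any point is at distance less than $S/2$ from at most one codeword. We draw $z^*$ uniformly from $\C$.

\paragraph{Part (c) for $\theta\ge1$.} Take $\gamma=0$ and let $\Q$ give only junk, so the instance is in $\mathfrak F^+$. Suppose $(N_l+N_u)s\le10^{-4}$. By Lemma~\ref{lem:code}, with probability at least $0.98$ the posterior of $z^*$ is uniform on at least $e^{D/10}$ codewords. The success probability is then at most $0.02+e^{-D/10}<3/4$. Since $s=\Theta(\epsilon)$ here, success requires $N_u=\Omega(1/\epsilon)$.

\paragraph{Part (d).} Take $\gamma=8S^2$. Let $\Q$ give each $(i,-z_i^*)$ with probability $s$, and junk otherwise. With $\varrho=\|z-z^*\|$, we have $g(z)\ge\min\{32\varrho^2,8S^2\}$. So for $z\ne z^*$,
\[
F(z)-\psi(z)\le\min\{\varrho^2/2,4S^2\}+g(z)/256<g(z).
\]
At $z=z^*$ the risk is zero and every dirty loss is positive. Hence every dirty loss exceeds $F(z)$ whenever $F(z)\le a$, and the left side of (\ref{noise}) is zero.

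Tell the learner the type of every example and the pair $(i,x)$ of every coordinate example. For unlabeled examples this information is independent of $z^*$, because $(i,s)$ and $(i,-s)$ each have probability $s/2$. Since $N_ls\le10^{-4}$, Lemma~\ref{lem:code} applies to the labeled examples. With probability at least $0.98$, the posterior of $z^*$ is uniform on at least $e^{D/10}$ codewords.

Fix this information and the learner's random bits, and suppose it makes at most $M$ evaluations. Simulate it for at most $M$ evaluations with $g$ replaced by the constant $\gamma$. This produces at most $M+1$ points, counting the output, and they do not depend further on $z^*$. If none is at distance less than $S/2$ from $z^*$, the true run equals the simulated run and fails. The success probability is thus at most $0.02+(M+1)e^{-D/10}$. So $M+1\ge0.7e^{D/10}$, where $D=\Theta(\min\{d,1/\epsilon\})$. \qed

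\end{document}
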